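\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\begin{center}
{\Large{\textbf{Sharp bounds for nodal weights in the Neumann-Neumann\\[3pt] method for the Stokes-Darcy problem}}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\textbf{Abstract}
{We study how far the Neumann-Neumann preconditioner for the Stokes-Darcy problem can be improved by letting its two weights vary arbitrarily from node to node. The model problem has constant scalar coefficients, is posed on two adjacent squares or cubes of side $L$, and is discretized by quadratic elements with uniform nodal spacing $h$. In the worst case over viscosity and permeability, the best condition number is of exact order $L/h$ for constant weights, $(L/h)^{4/5}$ for nonnegative weights, and $(L/h)^{2/3}$ for weights of arbitrary sign. Hence no nodal weighting is uniformly robust, and constant weights are not optimal although the medium is homogeneous. For nonnegative weights we find the optimal order for all values of the parameters.}

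\medskip

\section{Introduction and problem setting}\label{sect:setting}

The Stokes-Darcy problem \cite{DMQ,LSY} describes a free fluid that filtrates through an adjacent porous medium. Let $d\in\{1,2\}$. We take the fluid region $\Omega_f=(0,L)^{d}\times(0,L)$ and the porous region $\Omega_p=(0,L)^d\times(-L,0)$, whose common face $\Gamma$ has dimension $d$. For constants $\mu_f>0$ (viscosity) and $\eta_p>0$ (permeability), the equations are
\[
-\boldsymbol{\nabla}\cdot\boldsymbol{T}=\mathbf{f}_f\,,\quad \nabla\cdot\mathbf{u}_f=0\quad\mbox{in }\Omega_f\,,\qquad
-\nabla\cdot(\eta_p\nabla p_p)=f_p\quad\mbox{in }\Omega_p\,,
\]
with $\boldsymbol{T}=2\mu_f\nabla^s\mathbf{u}_f-p_f\boldsymbol{I}$. With $\mathbf{n}$ the outer unit normal of $\Omega_f$ and $\xi_f\ge0$ any slip coefficient, the coupling conditions on $\Gamma$ are
\[
\mathbf{u}_f\cdot\mathbf{n}=-\eta_p\nabla p_p\cdot\mathbf{n}\,,\qquad
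-\mathbf{n}\cdot\boldsymbol{T}\mathbf{n}=p_p\,,\qquad
-(\boldsymbol{T}\mathbf{n})_\tau=\xi_f(\mathbf{u}_f)_\tau\,.
\]
We set $\mathbf{u}_f=\mathbf{0}$ on the lateral walls of $\Omega_f$, $\boldsymbol{T}\mathbf{n}=\mathbf{0}$ on its top, and $p_p=0$ on $\partial\Omega_p\setminus\Gamma$. As in \cite{DR}, we use $\mathbb{Q}_2-\mathbb{Q}_1$ elements in $\Omega_f$ and $\mathbb{Q}_2$ elements in $\Omega_p$. The cells are squares or cubes of side $2h$, so that $h$ is the nodal spacing, and $N=L/h\ge8$.

Eliminating all unknowns except the normal velocity on $\Gamma$ gives a system with matrix $\Sigma=\Sigma_f+\Sigma_p$, the sum of the Stokes and Darcy Schur complements. Dirichlet-Neumann \cite{DQ}, FETI and balancing \cite{GS} preconditioners for this coupling have condition number bounds that depend on the physical parameters. Uniform bounds are known for preconditioners built from fractional operators on $\Gamma$ \cite{Boon} (see \cite{Kuchta} for their realization by rational approximation), and for preconditioners of the whole coupled system (see, e.g., \cite{BHW}).

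Discacciati and Robinson \cite{DR} raised the question of how the subproblems of a multi-physics Neumann-Neumann method should be weighted. They considered $\alpha_f\Sigma_f^{-1}+\alpha_p\Sigma_p^{-1}$, optimized the two constants by the Fourier technique of \cite{DGG}, and observed robust convergence in their tests. For frequencies in $[\underline{k},\overline{k}]$, their optimal constants give the preconditioned symbol the condition number
\begin{equation}\label{eq:DR}
\frac{(1+2\mu_f\eta_p\underline{k}^2)(1+2\mu_f\eta_p\overline{k}^2)}{(1+2\mu_f\eta_p\,\underline{k}\,\overline{k})^2}\,,\qquad \underline{k}=\pi/L\,,\quad\overline{k}=\pi/h\,.
\end{equation}
This is governed by the ratios
\[
r=\frac{\sqrt{\mu_f\eta_p}}{h}\,,\qquad R=\frac{L}{\sqrt{\mu_f\eta_p}}\,,\qquad rR=N\,.
\]
Indeed, \eqref{eq:DR} is of order $1+\min\{r^2,R^2\}$, which can be as large as $N$. In single-physics problems, however, the weights are diagonal matrices \cite{TW}. These have two free parameters per node, and Fourier analysis does not diagonalize them. We know of no earlier lower bound that covers all such weights for this problem.

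In this work, we optimize over all diagonal weights, applied symmetrically, in the setting above. For $r,R\ge1$, the best condition number with nonnegative weights has the order of
\begin{equation}\label{eq:Kplus}
K_+(r,R)=\min\{r^2,\;R^2,\;r\sqrt{\omega R}\,\}\,,
\end{equation}
where $\omega=1$ if $d=2$, while
\[
\omega=1+\frac{\log(2R)}{\log(2+t)}\,,\qquad t=\frac{r^2}{R\log(2R)}\qquad\mbox{if } d=1\,.
\]
The last term in \eqref{eq:Kplus} is attained by concentrating the Stokes weight near a sparse lattice of nodes. It lowers the worst case from $N$ to $N^{4/5}$. If the weights may change sign, the worst case is of order $N^{2/3}$. These results are collected in Proposition \ref{prop:main}. The lower bounds also hold, up to a constant, after any fixed number of extreme eigenvalues is discarded.

\section{Neumann-Neumann method with nodal weights}

Let $D_f$ and $D_p$ be real diagonal matrices, which may depend on all the data of the problem. One step of the method for $\Sigma\,\mathbf{u}=\mathbf{b}$ is the following.
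\begin{enumerate}
\item Solve the two subproblems with normal velocity $\mathbf{u}^{(k)}$ to obtain $\mathbf{s}^{(k)}=\Sigma\,\mathbf{u}^{(k)}-\mathbf{b}$.
\item Solve the Stokes problem with normal stress $D_f\mathbf{s}^{(k)}$ to obtain $\mathbf{v}_f=\Sigma_f^{-1}D_f\mathbf{s}^{(k)}$.
\item Solve the Darcy problem with pressure data $D_p\mathbf{s}^{(k)}$ to obtain $\mathbf{v}_p=\Sigma_p^{-1}D_p\mathbf{s}^{(k)}$.
\item Set $\mathbf{u}^{(k+1)}=\mathbf{u}^{(k)}-(D_f\mathbf{v}_f+D_p\mathbf{v}_p)$.
\end{enumerate}
The associated preconditioner is
\begin{equation}\label{eq:P}
P=D_f\,\Sigma_f^{-1}D_f+D_p\,\Sigma_p^{-1}D_p\,,
\end{equation}
and \cite{DR} treats $D_f=\sqrt{\alpha_f}\,I$, $D_p=\sqrt{\alpha_p}\,I$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $P\Sigma$. After the best common rescaling of the weights, the reduction factor in the energy norm is $(\lambda_n-\lambda_1)/(\lambda_n+\lambda_1)$. Minimizing it therefore amounts to finding
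\begin{equation}\label{eq:minmax}
\inf_{D_f,D_p}\ \lambda_n/\lambda_1\,,
\end{equation}
where a ratio with zero denominator is $+\infty$. We write $\kappa_c$, $\kappa_+$ and $\kappa_\pm$ for this infimum over constant, nonnegative and real weights. By continuity, strictly positive weights also give $\kappa_+$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute positive constants only.

\subsection{Interface norms}

We identify the free nodes of $\Gamma$ with $X=\{1,\dots,N-1\}^d$, and nodal vectors with the space $V$ of real functions on $\Z^d$ that vanish outside $X$. The basis function $\varphi_i$ of node $i$ has integral $h^dm_i$ over $\Gamma$. Here $m_i\asymp1$ are the tensor-product Simpson weights, which we extend to $\Z^d$ with period $2$ in each direction. For $Q\subset\Z^d$, let
\[
\ip{u}{v}_Q=\sum_{i\in Q}m_iu_iv_i\,,\qquad \|v\|_Q^2=\ip{v}{v}_Q\,,\qquad
E_Q(v)=\sum_{i,j\in Q,\ i\ne j}\frac{(v_i-v_j)^2}{|i-j|^{d+1}}\,.
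\]
We omit the index if $Q=\Z^d$. For finite $Q$, the mean of $v$ is $\bar v_Q=\ip{v}{1}_Q/\ip{1}{1}_Q$. Let $\Lambda$ be the self-adjoint operator on $(V,\ip{\cdot}{\cdot})$ with $\ip{\Lambda v}{v}=E(v)$, let $\cS=r^2\Lambda+\Lambda^{-1}$, and set
\[
\|v\|_+^2=\ip{\Lambda v}{v}\,,\qquad \|v\|_-^2=\ip{\Lambda^{-1}v}{v}\,,\qquad \|v\|_S^2=r^2\|v\|_+^2+\|v\|_-^2\,.
\]
The first two norms are dual to each other. For $Q\subset X$, let $\|g\|_{-,Q}$ be the supremum of $\ip{g}{v}/\|v\|_+$ over nonzero $v$ supported in $Q$.

A \emph{box of size} $s\ge1$ is a product of intervals, each with $\asymp s$ integers. A \emph{cut-off of size} $s$ is a function with values in $[0,1]$ and Lipschitz constant $\lesssim1/s$, which is supported in a box of size $s$ and equals $1$ on a sub-box of size $s$. We put $\gamma(s)=\log(2s)$ if $d=1$ and $\gamma(s)=1$ if $d=2$. The next estimates are of a kind familiar in substructuring \cite{TW}.

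\begin{proposition}\label{prop:tools}
For $v\in V$,
\begin{equation}\label{eq:basic}
\|v\|_+^2\lesssim\|v\|^2\lesssim N\|v\|_+^2\,,\qquad \|v\|^2\lesssim\|v\|_-^2\lesssim N\|v\|^2\,,\qquad 2r\|v\|^2\le\|v\|_S^2\,.
\end{equation}
For any function $v$ on a box $Q$ of size $s$,
\begin{equation}\label{eq:poinc}
\|v-\bar v_Q\|_Q^2\lesssim s\,E_Q(v)\,,\qquad \max_Q|v-\bar v_Q|^2\lesssim\gamma(s)\,E_Q(v)\,.
\end{equation}
If $v$ is supported in $Q\subset X$ and $|v|\le1$, then, for any $z$,
\begin{equation}\label{eq:prod}
\|vz\|_+^2\le2E_Q(z)+2\,\|v\|_+^2\max_Qz^2\,.
\end{equation}
If the functions $v^k$ are supported in disjoint sets $Q_k\subset X$, and $g\in V$, then
\begin{equation}\label{eq:sum}
\Big\|\sum_kv^k\Big\|_+^2\le2\sum_k\|v^k\|_+^2\,,\qquad \sum_k\|g\|_{-,Q_k}^2\le2\|g\|_-^2\,.
\end{equation}
A cut-off $\chi$ of size $s$ has $E(\chi)\lesssim s^{d-1}$. Finally, let $d=1$, $w\ge1$ and $W\ge2w$. Let $\theta_{w,W}(i)$ equal $1$ for $|i|\le w$, $0$ for $|i|\ge W$, and $\log(W/|i|)/\log(W/w)$ in between. Then
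\begin{equation}\label{eq:log}
E(\theta_{w,W})\lesssim1/\log(W/w)\,.
\end{equation}
\end{proposition}

\emph{Proof.} The kernel $|j|^{-d-1}$ is summable, and $\sum_{j\notin X}|i-j|^{-d-1}\gtrsim1/N$ for $i\in X$. Thus $N^{-1}\lesssim\Lambda\lesssim1$. Together with $r^2x+1/x\ge2r$ for $x>0$, this gives \eqref{eq:basic}.

The first bound in \eqref{eq:poinc} follows from $\|v-\bar v_Q\|_Q^2\lesssim s^{-d}\sum_{i,j\in Q}(v_i-v_j)^2$. For the second, fix $i\in Q$. Let $I_0=\{i\}$ and $I_k=\{j\in Q:2^{k-1}\le|j-i|_\infty<2^k\}$ for $1\le k\le k_0$, where $k_0\ge0$ is chosen so that $2^{k_0}\asymp s$ and each $I_k$ has $\asymp2^{kd}$ points. By Jensen's inequality,
\[
|\bar v_{I_k}-\bar v_{I_{k+1}}|^2\lesssim2^{k(1-d)}E_{I_k\cup I_{k+1}}(v)\,,\qquad |\bar v_{I_{k_0}}-\bar v_Q|^2\lesssim s^{1-d}E_Q(v)\,.
\]
Since $\sum_kE_{I_k\cup I_{k+1}}(v)\le2E_Q(v)$, we conclude by the Cauchy-Schwarz inequality.

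For \eqref{eq:prod}, write $v_iz_i-v_jz_j=z_i(v_i-v_j)+v_j(z_i-z_j)$ with $i\in Q$; the last term vanishes if $j\notin Q$. The first bound in \eqref{eq:sum} holds because at most two of the differences $v^k_i-v^k_j$ are nonzero for given $i,j$. The second follows by testing $g$ with $\sum_kv^k$, where $\|v^k\|_+=\|g\|_{-,Q_k}$ and $\ip{g}{v^k}=\|g\|_{-,Q_k}^2$. For a cut-off, $E(\chi)\lesssim s^d\sum_{j\neq0}\min\{1,|j|/s\}^2|j|^{-d-1}\lesssim s^{d-1}$.

To prove \eqref{eq:log}, put $\delta=\log(W/w)$. Let shell $0$ be $\{|i|\le w\}$ and shell $k\ge1$ be $\{2^{k-1}w<|i|\le2^kw\}$. The pairs of points in shells $k\le l$ contribute $\lesssim\delta^{-2}(1+l-k)^22^{k-l}$ to the energy. For $l\le k+1$ this follows from the Lipschitz constant $\lesssim(\delta2^kw)^{-1}$. For $l\ge k+2$ it follows because the distances are $\gtrsim2^lw$ and the differences are $\lesssim(1+l-k)/\delta$. Only $\lesssim\delta$ values of $k$ contribute, so the sum is $\lesssim1/\delta$. $\Box$

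\smallskip

We now express the preconditioned operator in these norms. The description of $\Sigma$ by a weighted sum of $H^{1/2}$ and $H^{-1/2}$ norms is that of \cite{Boon}; here it is needed in nodal form.

\begin{proposition}\label{prop:equiv}
Let $a$ and $b$ be the diagonals of $D_f/r$ and $D_p$, acting on $V$ by multiplication, and let $\cP=a\Lambda^{-1}a+b\Lambda b$. The eigenvalues $\nu_1\le\dots\le\nu_n$ of $\cP\cS$ satisfy $\nu_k\asymp\lambda_k$ for all $k$.
\end{proposition}

\emph{Proof.} Let $v_h$ be the finite element function on $\Gamma$ with nodal values $v$, extended by zero to $\mathbb{R}^d$. Its scale-homogeneous $H^{1/2}_{00}(\Gamma)$ norm satisfies
\begin{equation}\label{eq:slob}
\iint\frac{|v_h(x)-v_h(y)|^2}{|x-y|^{d+1}}\,dx\,dy\asymp h^{d-1}\|v\|_+^2\,.
\end{equation}
Indeed, scale to $h=1$ and compare the two sides on each pair of cells. Both are finite quadratic forms in the nodal values of the pair, and both vanish exactly on constants. Touching or equal cells occur in finitely many configurations, and for separated cells the kernel is comparable to a constant. The equivalence is therefore uniform.

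We use two classical facts. First, the least Dirichlet integral of a finite element extension of $v_h$ to $\Omega_f$ or $\Omega_p$ that vanishes on the rest of the boundary is equivalent to \eqref{eq:slob} \cite{TW}. Second, the $\mathbb{Q}_2-\mathbb{Q}_1$ pair on these meshes is uniformly inf-sup stable for velocities in $H^1_0$ and pressures of zero mean \cite{BBF,Zul}. It remains stable for all pressures if the velocity is left free on the top, since the vertical $\mathbb{Q}_2$ field with component $x_{d+1}\prod_{k\le d}x_k(L-x_k)$ controls the constants.

Now $v^T\Sigma_fv$ is the minimum of $2\mu_f\|\nabla^s\mathbf{w}\|^2_{L^2(\Omega_f)}+\xi_f\|\mathbf{w}_\tau\|^2_{L^2(\Gamma)}$ over discretely divergence-free velocities with normal trace $v_h$. By the Korn and trace inequalities it is $\gtrsim\mu_fh^{d-1}\|v\|_+^2$. For the converse, extend $v_h\mathbf{n}$ by the first fact, and correct the divergence by the second with a field that vanishes on $\Gamma$. The slip term is then zero. Hence $v^T\Sigma_fv\asymp\mu_fh^{d-1}\|v\|_+^2$.

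Next, $\Sigma_p=CS_p^{-1}C$, where $C$ is the mass matrix on $\Gamma$ and $S_p$ is the Schur complement of the Darcy stiffness matrix. By the first fact, $v^TS_pv\asymp\eta_ph^{d-1}\|v\|_+^2$. With $(\cJ v)_i=\int_\Gamma v_h\varphi_i/\int_\Gamma\varphi_i$, we get
\[
u^T\Sigma_pu=\sup_{v\neq0}\frac{(u^TCv)^2}{v^TS_pv}\asymp\frac{h^{d+1}}{\eta_p}\,\sup_{v\neq0}\frac{\ip{u}{\cJ v}^2}{\|v\|_+^2}\,.
\]
The average $\cJ$ is local and reproduces local constants, so $\|\cJ v-v\|\lesssim\|v\|_+$. As $C\asymp h^dI$, also $\|\cJ^{-1}v-v\|\lesssim\|v-\cJ v\|\lesssim\|v\|_+$. By \eqref{eq:basic}, both $\cJ$ and $\cJ^{-1}$ are bounded in $\|\cdot\|_+$. Hence $u^T\Sigma_pu\asymp\eta_p^{-1}h^{d+1}\|u\|_-^2$.

With $C_0=\eta_p^{-1}h^{d+1}\mathrm{diag}(m_i)$, we have shown that $\Sigma_f\asymp r^2C_0\Lambda$ and $\Sigma_p\asymp C_0\Lambda^{-1}$ as quadratic forms. Diagonal matrices commute, so $\Sigma\asymp C_0\cS$ and $P\asymp\cP C_0^{-1}$. The min-max principle concludes the proof. $\Box$

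\smallskip

As in abstract Schwarz theory, we introduce the map $T(f,g)=af+bg$ from $V\times V$, with squared norm $\|f\|_+^2+\|g\|_-^2$, to $(V,\|\cdot\|_S)$. Its adjoint is $T^*u=(\Lambda^{-1}a\cS u,\Lambda b\cS u)$, so that $TT^*=\cP\cS$. Thus the $\nu_k$ are the squared singular values of $T$. In particular, $\nu_n=\|T\|^2$, and $\nu_1\ge1/\kappa$ if every $u\in V$ has a decomposition
\begin{equation}\label{eq:dec}
u=af+bg\,,\qquad \|f\|_+^2+\|g\|_-^2\le\kappa\,\|u\|_S^2\,.
\end{equation}

\subsection{Lower bounds for all weights}

Along with \eqref{eq:Kplus}, let $K_c(r,R)=\min\{r^2,R^2\}$ and $K_\pm(r,R)=\min\{r^2,R\}$.

\begin{proposition}\label{prop:lower}
Let $q$ be an integer with $0\le2q<n$, let $R_q=R/(q+1)^{1/d}$, and assume $r,R_q\ge1$. Then
\[
\frac{\lambda_{n-q}}{\lambda_{q+1}}\gtrsim
\begin{cases}
K_\pm(r,R_q)&\mbox{for all real weights,}\\
K_c(r,R_q)&\mbox{for all constant weights,}\\
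K_+(r,R_q)&\mbox{for all nonnegative weights.}
\end{cases}
\]
\end{proposition}

We first find a cube of size $r$ on which the weights are under control, and decompose a velocity that oscillates once or twice on it. For nonnegative weights, the Stokes part $af$ can carry this velocity only on a small set, and elsewhere $g$ must be large. We then remove the small set from the test function by a truncation, in the spirit of capacitary estimates \cite{Maz}.

\smallskip

\emph{Proof.} We may assume that $r$ and $R_q$ exceed a large absolute constant, since otherwise the right-hand sides are bounded. We may also assume $\nu_{q+1}>0$ and rescale the weights so that $\nu_{n-q}=1$. By Proposition \ref{prop:equiv}, it suffices to bound $\kappa=1/\nu_{q+1}$ from below.

By the singular value decomposition of $T$, the decomposition \eqref{eq:dec} exists for all $u$ in a subspace of codimension at most $q$. Likewise, each of the inequalities
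\begin{equation}\label{eq:bounded}
\|av\|_S\le\|v\|_+\,,\qquad \|bv\|_+\le\|v\|_+\,,\qquad \|bv\|_S\le\|v\|_-
\end{equation}
holds on a subspace of $V$ of codimension at most $q$. The first and third come from applying $T$ to $(v,0)$ and $(0,v)$. The second comes from $\|bv\|_+\le\|T^*\cS^{-1}v\|$ and $\|\cS^{-1}v\|_S\le\|v\|_+$.

We will use the following standard fact twice. A subspace of $\mathbb{R}^J$ of codimension at most $p$ contains a vector in $[-1,1]^J$ with at least $J-p$ entries of modulus $1$. Any vertex of the intersection of the subspace with the cube is such a vector.

\smallskip

\noindent\emph{Step 1: averages of the weights.} Choose in $X$ cut-offs $\chi^1,\dots,\chi^J$ of size $rR_q$ with disjoint supports, where $4(q+1)\le J\lesssim q+1$. There is a combination $\chi=\sum_jc_j\chi^j$ that satisfies the first two inequalities of \eqref{eq:bounded}, with all $|c_j|\le1$ and with $|c_j|=1$ for at least $J/2$ indices. Hence there are $M\asymp(q+1)R_q^d$ disjoint cubes $Q$ of size $r$, on each of which $\chi\equiv1$ or $\chi\equiv-1$. By Proposition \ref{prop:tools}, $\|\chi\|_+^2\lesssim J(rR_q)^{d-1}\lesssim Mr^{d-1}/R_q$. Moreover,
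\[
\sum_Q\big(r^2E_Q(a)+r\|a\|_Q^2+E_Q(b)\big)\le2\|a\chi\|_S^2+\|b\chi\|_+^2\le3\|\chi\|_+^2\,.
\]
If $a\ge0$, then also $\sum_Q\ip{a}{1}_Q\le\ip{a\chi}{\chi}\le\|a\chi\|_-\|\chi\|_+\le\|\chi\|_+^2$. Therefore at least $M/2$ cubes satisfy
\begin{equation}\label{eq:loc1}
r^2E_Q(a)+r\|a\|_Q^2+E_Q(b)\lesssim\frac{r^{d-1}}{R_q}\qquad\mbox{and, if } a\ge0,\qquad\ip{a}{1}_Q\lesssim\frac{r^{d-1}}{R_q}\,.
\end{equation}

\noindent\emph{Step 2: size of the Darcy weight.} In each cube $Q$, choose a node $i$ where $|b|$ is largest, and two further nodes $j,k\in Q$ within distance $2$ of $i$. Let $v^Q=e_i/m_i-e_j/m_j$, with $e_i$ the coordinate vectors. Given any $q+1$ cubes, some nonzero combination $v=\sum c_Qv^Q$ satisfies the third inequality of \eqref{eq:bounded}. Since $\ip{v^Q}{z}=z_i-z_j$, we have $\|v\|_-^2\lesssim\sum c_Q^2$. The pairs $(i,k)$ show that $\|bv\|_+^2\gtrsim\sum c_Q^2\max_Qb^2$. Thus one of the $q+1$ cubes satisfies
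\begin{equation}\label{eq:loc2}
\max_Q|b|\lesssim1/r\,.
\end{equation}
So \eqref{eq:loc2} fails for at most $q$ cubes. As $R_q$ is large, at least $M/4\ge2q$ cubes satisfy both \eqref{eq:loc1} and \eqref{eq:loc2}. We keep only these.

\smallskip

\noindent\emph{Step 3: the test velocity.} In each cube take three cut-offs of size $r$ with disjoint supports. They have a combination $u^Q$, with largest coefficient of modulus $1$, such that $\ip{u^Q}{1}=\ip{u^Q}{a}=0$. There is a sum $\hat u=\sum c_Qu^Q$ that has a decomposition \eqref{eq:dec}, with all $|c_Q|\le1$ and with $|c_Q|=1$ for at least half of the cubes. By \eqref{eq:sum}, $\|\hat u\|_+^2\lesssim Mr^{d-1}$. Each $u^Q$ has zero mean, so \eqref{eq:poinc} and duality give $\|\hat u\|_-^2\lesssim r\|\hat u\|^2\lesssim Mr^{d+1}$. By \eqref{eq:sum} again, the decomposition satisfies $\sum_Q(E_Q(f)+\|g\|_{-,Q}^2)\lesssim\kappa Mr^{d+1}$. We can therefore fix one cube $Q$ with $|c_Q|=1$ and
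\begin{equation}\label{eq:loc3}
E_Q(f)+\|g\|_{-,Q}^2\lesssim\kappa\,r^{d+1}\,.
\end{equation}
The function $u=c_Qu^Q$ is supported in $Q$, equals $af+bg$ there, and satisfies
\begin{equation}\label{eq:loc4}
|u|\le1\,,\qquad \|u\|^2\gtrsim r^d\,,\qquad \|u\|_+^2\lesssim r^{d-1}\,,\qquad \ip{u}{1}=\ip{u}{a}=0\,.
\end{equation}
From now on only these local properties are used. We write $R$ for $R_q$, also in $t$ and $\omega$.

\smallskip

\noindent\emph{Case 1: real or constant weights.} We have $\|u\|^2=\ip{au}{f-\bar f_Q}_Q+\ip{g}{bu}$. Using \eqref{eq:poinc}, \eqref{eq:prod} and \eqref{eq:loc2}--\eqref{eq:loc4}, we obtain
\[
r^{2d}\lesssim\big(r\|a\|_Q^2+\|bu\|_+^2\big)\,\kappa r^{d+1}\lesssim\big(r\|a\|_Q^2+E_Q(b)+r^{d-3}\big)\,\kappa r^{d+1}\,.
\]
By \eqref{eq:loc1}, $1\lesssim\kappa\,(R^{-1}+r^{-2})$. If the weights are constant, we may take $a\ge0$. Then $E_Q(b)=0$, and \eqref{eq:loc1} gives $a\lesssim1/(rR)$, so that $1\lesssim\kappa\,(R^{-2}+r^{-2})$.

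\smallskip

\noindent\emph{Case 2: nonnegative weights.} We may assume $\kappa\le\varepsilon\min\{r^2,R^2\}$ for a small absolute constant $\varepsilon$. Write $x^+=\max\{x,0\}$. Changing the signs of $u$, $f$ and $g$ if necessary, we have $\bar f_Q\le0$. Then $f^+\le|f-\bar f_Q|$, and \eqref{eq:poinc} and \eqref{eq:loc3} give $\ip{f^+}{1}_Q\lesssim r^{d+1}\sqrt\kappa$. By \eqref{eq:loc4}, $\ip{u^+}{1}=\frac12\ip{|u|}{1}\ge3c_0r^d$ for an absolute constant $c_0>0$. Hence we can fix $\beta\asymp r\sqrt\kappa$ such that $\ip{f^+}{1}_Q/\beta\le c_0r^d$. Let
\[
Z=\{i\in Q:\ \beta a_i\ge1/2\}\,.
\]
Call a function $\zeta\ge0$ on $Q$ \emph{admissible} if $\zeta\ge1$ on $Z$ and $\ip{\zeta}{1}_Q\le c_0r^d$. We claim that every admissible $\zeta$ satisfies
\begin{equation}\label{eq:cap}
r^{d+1}\lesssim\kappa\,E_Q(\zeta)\,.
\end{equation}

To see this, let $\psi=(u-\zeta-f^+/\beta)^+$ on $Q$ and $\psi=0$ elsewhere. Then $\ip{\psi}{1}\ge c_0r^d$, so $\|\psi\|^2\gtrsim r^d$. Consider a node where $\psi>0$. There $\zeta<u\le1$, so the node is not in $Z$, and also $f<\beta u$. As $0\le a<1/(2\beta)$, it follows that $af\le u/2$, and thus $bg\ge u/2\ge\psi/2$. As $0\le b\lesssim1/r$, we get $g\gtrsim r\psi$ at this node. Summing,
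\[
r^{d+1}\lesssim\ip{g}{\psi}\le\|g\|_{-,Q}\,\|\psi\|_+\,.
\]
To estimate $\|\psi\|_+$, we use that $x\mapsto x^+$ is $1$-Lipschitz for pairs of nodes in $Q$, and $0\le\psi\le|u|$ for the other pairs. This gives
\[
\|\psi\|_+^2\lesssim\|u\|_+^2+E_Q(\zeta)+\beta^{-2}E_Q(f)\lesssim r^{d-1}+E_Q(\zeta)\,.
\]
By \eqref{eq:loc3}, $r^{d+1}\lesssim\kappa\,(r^{d-1}+E_Q(\zeta))$. Since $\kappa\le\varepsilon r^2$, the claim follows.

From \eqref{eq:loc1} we have
\begin{equation}\label{eq:betaa}
\ip{\beta a}{1}_Q\lesssim r^d\sqrt\kappa/R\,,\qquad E_Q(\beta a)\lesssim\kappa\,r^{d-1}/R\,.
\end{equation}
Since $\kappa\le\varepsilon R^2$, the function $\zeta=2\beta a$ is admissible, and \eqref{eq:cap} yields $\kappa\gtrsim r\sqrt R$. This completes the proof if $d=2$. It does so too if $d=1$ and $t\ge R^{1/8}$, because then $\omega\asymp1$.

It remains to treat $d=1$ and $t<R^{1/8}$, where a better $\zeta$ exists. Put $K=r\sqrt{\omega R}$ and $w=\lceil2+t\rceil$, and assume $\kappa\le K$, as we may. Then $\omega\asymp\log R/\log(2w)$. Also $K^2\ge r^4/(t\log(2+t))\ge r^4/w^2$, so that $r/w\le\sqrt K$. From $r\sqrt R\lesssim\kappa\le r^2$ we get $r\gtrsim\sqrt R$, so $Q$ can be partitioned into intervals with between $w$ and $2w$ nodes.

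Suppose that such an interval $I$ meets $Z$. Either the mean of $\beta a$ on $I$ is at least $1/4$, or $\beta a$ deviates from that mean by at least $1/4$. Thus $\ip{\beta a}{1}_I\gtrsim w$ or, by \eqref{eq:poinc}, $E_I(\beta a)\gtrsim1/\log(2w)$. By \eqref{eq:betaa}, the number of these intervals is
\[
n_Z\lesssim\frac{r\sqrt\kappa}{Rw}+\frac{\kappa\log(2w)}{R}\lesssim\frac{K\log(2w)}{R}\,.
\]
Centre a translate of $\theta_{2w,R^{1/4}}$ at a node of each of them, and let $\zeta$ be the pointwise maximum of these translates and $0$. Then $\zeta=1$ on $Z$, and $\ip{\zeta}{1}_Q\lesssim n_ZR^{1/4}\lesssim rR^{-1/4}(\log R)^{3/2}$. So $\zeta$ is admissible, $R$ being large. The energy of a maximum is at most the sum of the energies, so \eqref{eq:log} gives $E_Q(\zeta)\lesssim n_Z/\log R\lesssim K/(\omega R)$. Finally, \eqref{eq:cap} yields $\kappa\gtrsim r^2\omega R/K=K$. $\Box$

\subsection{Optimization of the weights}

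The choices $(D_f,D_p)=(0,I)$ and $(I,0)$ give $\cP\cS=I+r^2\Lambda^2$ and $\cP\cS=I+r^{-2}\Lambda^{-2}$. By \eqref{eq:basic}, for all $r,R>0$,
\begin{equation}\label{eq:const}
\kappa_\pm\le\kappa_+\le\kappa_c\lesssim1+\min\{r^2,R^2\}\,.
\end{equation}
To do better, we let the Darcy weight vanish on a sparse lattice. As with the small holes of Cioranescu and Murat \cite{CM}, this adds a term of order zero to $b\Lambda b$. The Stokes solve takes care of the nodes that are left out.

\begin{proposition}\label{prop:positive}
For $r,R\ge1$ there are nonnegative weights with $\lambda_n/\lambda_1\lesssim K_+(r,R)$.
\end{proposition}

\emph{Proof.} Let $K=r\sqrt{\omega R}$. By \eqref{eq:const}, we may assume that $R$ is large and $K\le\min\{r^2,R^2\}$, so that $R^{1/2}\le r\le R^{3/2}$. If $d=1$ we may also assume $t\ge1$, since otherwise $K\gtrsim r^2$.

Partition $X$ into boxes $Q$ with sides of between $\lceil H\rceil$ and $2\lceil H\rceil$ nodes, and let $x_Q$ be a node closest to the centre of $Q$. We choose $H$ and functions $\phi^Q$ as follows.
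\begin{itemize}
\item For $d=2$, $H=R^{1/4}$ and $\phi^Q$ is the indicator function of $x_Q$.
\item For $d=1$, $H=\sqrt{\omega R}/\log(2R)$ and $\phi^Q=\theta_{1,W}(\cdot-x_Q)$, with $W=2t^{1/8}$.
\end{itemize}
For $d=1$ we have $t\le R^2$, so $2\le W\le2R^{1/4}\le H/4$. In both cases, therefore, $\phi^Q$ is supported in $Q$, $0\le\phi^Q\le1$ and $\phi^Q(x_Q)=1$. Moreover,
\begin{equation}\label{eq:design}
H^d\gamma(H)\lesssim K/r\,,\qquad \|\phi^Q\|_+^2\lesssim H^dK/N\,,\qquad \ip{\phi^Q}{1}\lesssim H^d\sqrt K/R\,.
\end{equation}
Indeed, for $d=2$ the right-hand sides are $H^2$, $1$ and $\sqrt{K/R}\ge1$. For $d=1$ the first bound follows from $\log(2H)\lesssim\log(2R)$. The other two follow from \eqref{eq:log} and $\omega\asymp\log(2R)/\log(2+t)$, because
\[
\frac{HK}{N}=\frac{\omega}{\log(2R)}\asymp\frac1{\log W}\,,\qquad
\frac{H^2K}{R^2}=\frac{\omega^{3/2}\sqrt t}{(\log(2R))^{3/2}}\asymp\frac{\sqrt t}{(\log(2+t))^{3/2}}\gtrsim W^2\,.
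\]
With $\phi=\sum_Q\phi^Q$, the weights are
\begin{equation}\label{eq:weights}
D_f=K^{-1/2}\,\mathrm{diag}(\phi)\,,\qquad D_p=r^{-1}\,\mathrm{diag}(1-\phi)\,,
\end{equation}
that is, $a=\phi/(r\sqrt K)$ and $b=(1-\phi)/r$.

We first bound $\nu_n$. By \eqref{eq:poinc}, \eqref{eq:basic}, \eqref{eq:design} and $K/r\le r\le N$, every $f\in V$ satisfies
\[
\sum_Q\max_Qf^2\lesssim H^{-d}\|f\|^2+\gamma(H)\|f\|_+^2\lesssim H^{-d}N\|f\|_+^2\,.
\]
Combining this with \eqref{eq:prod}, \eqref{eq:sum} and \eqref{eq:design}, we find
\[
\|\phi f\|_+^2\lesssim K\|f\|_+^2\,,\qquad
|\ip{\phi f}{v}|\le\sum_Q\ip{\phi^Q}{1}\max_Q|f|\max_Q|v|\lesssim r\sqrt K\,\|f\|_+\|v\|_+\,.
\]
Hence $\|af\|_S\lesssim\|f\|_+$. By duality, the first of these bounds also gives $\|\phi g\|_-^2\lesssim K\|g\|_-^2$. Thus, by \eqref{eq:basic} and $K\le r^2$,
\[
\|bg\|_S^2\lesssim\|g\|^2+r^{-2}K\|g\|_-^2\lesssim\|g\|_-^2\,.
\]
This proves $\nu_n\lesssim1$.

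To bound $\nu_1$, take $u\in V$. Change its values at the nodes $x_Q$ only, so that the resulting function $\tilde u$ has zero mean on every $Q$. Since $b(x_Q)=0$, we have $u=af+bg$ with $f=r\sqrt K\,u$ and $g=r\tilde u$. For $v\in V$, \eqref{eq:poinc} gives
\[
|\ip{\tilde u}{v}|=\Big|\sum_Q\ip{u}{v-v(x_Q)}_Q\Big|\lesssim\big(H^d\gamma(H)\big)^{1/2}\,\|u\|\,\|v\|_+\,,
\]
so that $\|\tilde u\|_-^2\lesssim(K/r)\|u\|^2$. Therefore $\|f\|_+^2+\|g\|_-^2\lesssim K(r^2\|u\|_+^2+r\|u\|^2)\lesssim K\|u\|_S^2$, and $\nu_1\gtrsim1/K$. $\Box$

\smallskip

For weights of both signs, we use the stripes $\sigma_i=(-1)^{\lfloor i_1/(2s)\rfloor}$, where $s\ge1$ is an integer and $i_1$ is the first coordinate of $i$.

\begin{proposition}\label{prop:signed}
Let $r,R\ge1$. For $s=1$, the weights $D_f=D_p=\mathrm{diag}(\sigma)$ give $\lambda_n/\lambda_1\lesssim r+R$. For $s=\lceil r\rceil$, the weights $D_f=\mathrm{diag}(\sigma)$, $D_p=0$ give $\lambda_n/\lambda_1\lesssim R\log^4(2r)$.
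\end{proposition}

\emph{Proof.} Tile $\Z^d$ by the cubes $Q=4sk+\{0,\dots,4s-1\}^d$, $k\in\Z^d$. As $m$ has period $2$, $\sigma$ has zero mean on each of them. For $u\in V$, write $\sigma u=z+y$, where $z\in V$ equals $\sigma\bar u_Q$ on $Q\cap X$. For $v\in V$ we have $\ip{z}{v}=\sum_Q\bar u_Q\ip{\sigma}{v-\bar v_Q}_Q$. Hence \eqref{eq:poinc} and \eqref{eq:basic} give
\begin{equation}\label{eq:osc}
\|z\|_-^2\lesssim s\|u\|^2\,,\qquad \|y\|^2\lesssim s\|u\|_+^2\,,\qquad \|\sigma u\|_-^2\lesssim sN\|u\|_+^2\,.
\end{equation}

\noindent\emph{Case 1: $s=1$.} Here $a=\sigma/r$ and $b=\sigma$. By \eqref{eq:basic} and \eqref{eq:osc}, $\|af\|_S^2\lesssim N\|f\|_+^2$ and $\|bg\|_S^2\lesssim(r^2+N)\|g\|_-^2$. Thus $\nu_n\lesssim r(r+R)$. Moreover, $\cP^{-1}=\sigma G\sigma$, where $G=(\Lambda+r^{-2}\Lambda^{-1})^{-1}$ satisfies $G\le\Lambda^{-1}$ and $G\le r/2$. Therefore
\[
\ip{\cP^{-1}u}{u}\le2\|z\|_-^2+r\|y\|^2\lesssim\|u\|^2+r\|u\|_+^2\lesssim r^{-1}\|u\|_S^2\,,
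\]
which means that $\nu_1\gtrsim r$.

\smallskip

\noindent\emph{Case 2: $s=\lceil r\rceil$.} We first show that
\begin{equation}\label{eq:face}
\|\sigma v\|_+^2\lesssim\log^2(2r)\,\big(\|v\|_+^2+r^{-1}\|v\|^2\big)\,.
\end{equation}
For $d=1$, $\|\sigma v\|_+^2\le2\|v\|_+^2+2\sum_iv_i^2\sum_{j\ne i}(\sigma_i-\sigma_j)^2|i-j|^{-2}$. The inner sum is at most a constant divided by the distance from $i$ to the nearest node of opposite sign, so its total over $i\in Q$ is $\lesssim\log(2r)$. By \eqref{eq:poinc}, $\max_Qv^2\lesssim r^{-1}\|v\|_Q^2+\log(2r)E_Q(v)$, and \eqref{eq:face} follows. For $d=2$, the form $E$ has Fourier symbol $\asymp|k|\asymp|k_1|+|k_2|$ on $[-\pi,\pi]^2$. It is thus equivalent to the sum of the one-dimensional energies of all rows and columns, and the case $d=1$ applies.

Now $a=\sigma/r$ and $b=0$. By \eqref{eq:face}, \eqref{eq:osc} and \eqref{eq:basic}, $\|af\|_S^2\lesssim R\log^2(2r)\|f\|_+^2$. Every $u$ equals $af$ with $f=r\sigma u$, and $\|f\|_+^2\lesssim\log^2(2r)\|u\|_S^2$ by \eqref{eq:face} and \eqref{eq:basic}. $\Box$

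\smallskip

We can now return to the minimization problem \eqref{eq:minmax}.

\begin{proposition}\label{prop:main}
Consider the discretization of Sect.~\ref{sect:setting}, with $d\in\{1,2\}$, and the preconditioner \eqref{eq:P}. If $r\le1$ or $R\le1$, then $\kappa_c\asymp\kappa_+\asymp\kappa_\pm\asymp1$. If $r,R\ge1$, then
\[
\kappa_c\asymp\min\{r^2,R^2\}\,,\qquad \kappa_+\asymp\min\{r^2,R^2,r\sqrt{\omega R}\,\}\,,
\]
\[
\min\{r^2,R\}\lesssim\kappa_\pm\lesssim\min\{r^2,\,R^2,\,r+R,\,R\log^4(2r)\}\,.
\]
In particular, $\kappa_\pm\asymp\min\{r^2,R\}$ for $1\le r\le R$. Moreover, for given $L$ and $h$,
\[
\sup_{\mu_f,\eta_p>0}\kappa_c\asymp\frac Lh\,,\qquad
\sup_{\mu_f,\eta_p>0}\kappa_+\asymp\Big(\frac Lh\Big)^{4/5}\,,\qquad
\sup_{\mu_f,\eta_p>0}\kappa_\pm\asymp\Big(\frac Lh\Big)^{2/3}\,.
\]
\end{proposition}

\emph{Proof.} The bounds for given $r$ and $R$ follow from Proposition \ref{prop:lower} with $q=0$, from \eqref{eq:const}, and from Propositions \ref{prop:positive} and \ref{prop:signed}. Recall that $rR=N$. The three suprema are bounded below by taking $r=N^{1/2}$, $r=N^{3/5}$ and $r=N^{1/3}$, respectively.

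For the upper bounds, first $\min\{r^2,R^2\}\le N$. Next, either $\min\{r,R\}\le N^{2/5}$ and \eqref{eq:const} applies, or $r^2/R\ge N^{1/5}$. Unless the former holds, we thus have $\omega\asymp1$ and $r\sqrt R=N/\sqrt R\le N^{4/5}$. Finally, either $\min\{r,R\}\le N^{1/3}$ or $r+R\le2N^{2/3}$. $\Box$

\section{Discussion}

The tests in \cite{DR} have $\mu_f\eta_p\le4\times10^{-7}$ and at most $81$ nodes on an interface of length $0.5$, so that $r<0.11$. They lie in the range $r\le1$, where the Darcy solve alone gives a bounded condition number, and the small iteration counts reported there are consistent with Proposition \ref{prop:main}. Robustness is lost, for every nodal weighting, exactly when $h\ll\sqrt{\mu_f\eta_p}\ll L$.

Fix $\epsilon>0$ and let $R\to\infty$. For $R^{1/2+\epsilon}\le r\le R^{3/2-\epsilon}$, the weights \eqref{eq:weights} improve on all constant weights by a power of $R$, using the same two solves. Their role is nevertheless to show that the lower bound is sharp. Indeed, by \eqref{eq:basic} the matrix $\Sigma$ itself has condition number $\lesssim r+R$. Thus, for $R^{1/2+\epsilon}\le r\le R^{2-\epsilon}$, \emph{every} nonnegative weighting is asymptotically worse conditioned than the system without a preconditioner. Changes of sign remove this obstruction. For $r=R^2$, for example, the stripes give $O(N^{1/3}\log^4N)$, whereas $\kappa_+\asymp N^{2/3}$.

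A small coarse space does not change the exponents. An additive or balancing coarse correction of dimension $k$ modifies $P$ by a symmetric matrix of rank at most $2k$. By interlacing, the resulting condition number is at least $\lambda_{n-2k}/\lambda_{2k+1}$ when $4k<n$. By Proposition \ref{prop:lower}, it can stay bounded as $r,R\to\infty$ only if $k$ is at least a constant times $(L/\sqrt{\mu_f\eta_p})^d$, whatever the weights and the coarse functions.

Our lower bounds concern condition numbers and the reduction factor of the stationary iteration; they are not lower bounds on the number of conjugate gradient steps. For weights of arbitrary sign and $r>R$, the optimum is determined only up to a factor of at most $\log^4(2r)$.

\end{document}
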